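# A converse to the Shannon–McMillan–Breiman theorem for time-invariant codings of random sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gray and Kieffer proved the Shannon–McMillan–Breiman theorem for all finite-alphabet time-invariant codings of asymptotically mean stationary (AMS) sources. It is shown that their hypothesis is necessary, up to one degenerate exception. A source with values in a standard space has an entropy rate under every measurable binary time-invariant code if and only if it is a mixture of an AMS source and a source that eventually follows one of countably many fixed sequences. Whatever remains of an arbitrary source after these two parts are removed is universal. It can be coded to Ornstein distance zero from every stationary finite-alphabet process, and losslessly so if it is two-sided. The codes may have infinite windows. We also determine the sources for which Jacobs' decomposition of entropy holds asymptotically under all such codes.

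## 1 Introduction

This paper determines the largest class of random sources on which the Shannon–McMillan–Breiman (SMB) theorem survives time-invariant coding, and describes what happens outside this class.

For the ergodic theorem the corresponding question has long been settled. The time averages of all bounded measurements converge almost surely if and only if the source is asymptotically mean stationary (AMS) [2, 4]. Gray and Kieffer [4] also proved that the AMS property suffices for the SMB theorem. Schönhuth [16] decomposed one-sided and two-sided AMS sources into ergodic AMS components. He pointed to the SMB theorem as evidence for the relevance of this class, and proposed extending to it Jacobs' representation of entropy as an average over ergodic components [7].

These results leave open whether entropy behaves well on a larger class than relative frequencies do. A source that is not AMS can certainly have an entropy rate, even under all codes with a finite window (see section 9). We admit all measurable time-invariant codes with a finite output alphabet, and prove the following for sources with values in standard spaces.

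1. The SMB theorem holds under all codes exactly when the source is a mixture of an AMS source and a *discrete* source, one that eventually follows one of countably many fixed sequences. The weight of the remaining part, which we call *wild*, equals the largest possible oscillation of the entropy per symbol, in bits, under a binary code.
2. Every wild source can be coded to Ornstein distance zero from every stationary finite-alphabet process. Neither entropy nor ergodicity nor spectrum imposes a restriction. As a consequence, Sinai's factor theorem holds, up to a vanishing fraction of errors, for all ergodic sources, with no stationarity assumption.
3. Jacobs' formula holds asymptotically under all codes exactly when the wild part has at most countably many ergodic components.

**Remark 1.** The closest earlier results concern invertible nonsingular transformations without a finite invariant measure. Krengel [11] showed that they have two-set generators; see also Jones and Krengel [8] and, for the Borel setting, Hochman [6]. These theorems do not prescribe the law of the generated process.

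Kosloff and Soo [10] showed that a nonatomic *totally dissipative* system has every nonsingular system as a factor, and that this fails for all other systems. Our second result shows that universality for stationary targets persists for conservative systems without an absolutely continuous invariant probability, once a vanishing fraction of errors is allowed. It also covers noninvertible maps, and in the invertible case it can be achieved with a generator.

Extensions of Kolmogorov–Sinai entropy to nonsingular transformations have been studied in [9, 17], among others. We know of no earlier converse to the theorem of Gray and Kieffer.

Section 2 states the results and a lemma on simulation over finite horizons. Section 3 collects entropy estimates and known theorems, and section 4 proves the lemma. Section 5 explains how to combine infinitely many codes into one. The theorems are proved in sections 6 to 8, and section 9 discusses their limits. Two technical proofs are given in appendices A and B.

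## 2 Basic Notations and Statement of Results

Throughout, $(\Omega,\mathcal B)$ is a standard space, that is, a Borel subset of a Polish space. The map $T:\Omega\to\Omega$ is measurable, and $P$ is an arbitrary probability measure. A *random source* is the case $\Omega=\Sigma^{\mathbb N}$ or $\Omega=\Sigma^{\mathbb Z}$, with $\Sigma$ standard and $T$ the left shift. Here $\mathbb N=\{0,1,\dots\}$. We speak of a *finite-alphabet source* if $\Sigma$ is finite. Put
$$P_n=\frac1n\sum_{t=0}^{n-1}P\circ T^{-t},\qquad Q=\sum_{t\ge0}2^{-t-1}P\circ T^{-t}.$$

The measure $P$ is *AMS* if $P_n(B)$ converges for every $B\in\mathcal B$. By the Vitali–Hahn–Saks theorem the limit is then a stationary probability measure $\bar P$, the *stationary mean*. The $\sigma$-algebra of events $E$ with $T^{-1}E=E$ is denoted by $\mathcal I$, and $P$ is *ergodic* if it is trivial on $\mathcal I$. The measures $P$, $Q$ and, if it exists, $\bar P$ agree on $\mathcal I$.

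A *code* is a measurable map $f:\Omega\to A$, where $A$ is finite and $|A|\ge2$. Its *output* is the process $(f(T^t\omega))_{t\ge0}$. We write $P^f$ for the law of the output and $f^{(n)}$ for its first $n$ letters. Similarly, $\nu^{(n)}$ is the law of the first $n$ coordinates under a measure $\nu$ on $A^{\mathbb N}$.

A code is *lossless* if the map from $\omega$ to the output is injective on an invariant event of probability one. For a finite-alphabet source, $f$ has a *finite window* if it depends on finitely many coordinates. It is *finitary* if, for $P$-almost every $\omega$ and every $t\ge0$, it is constant on some cylinder set containing $T^t\omega$.

With natural logarithms, let
$$i_n(\omega)=-\log P\big(f^{(n)}=f^{(n)}(\omega)\big),\qquad H_n(P,f)=\int i_n\,dP .$$
The upper and lower limits of $H_n(P,f)/n$ are $\overline H(P,f)$ and $\underline H(P,f)$. If they agree, the common value $H(P,f)$ is the *entropy rate*.

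**Definition 1.** The measure $P$ is called

- **discrete** if $P(\bigcup_{t\ge0}T^{-t}D)=1$ for some countable set $D$;
- **tame** if it is AMS, or discrete, or a mixture of an AMS and a discrete measure;
- **null** if there is no event $B$ with $P(B)>0$ for which $P(\cdot\,|B)$ is AMS;
- **wild** if it is null and no $P\circ T^{-t}$, $t\geq 0$, gives positive mass to a point.

**Lemma 1.** *There is a partition of $\Omega$ into invariant events $\Omega_a,\Omega_d,\Omega_w$, unique up to $P$-null sets, such that the corresponding conditional measures, where defined, are respectively AMS, null and discrete, and wild.*

We write $w(P)=P(\Omega_w)$. Our first result is the converse to the SMB theorem.

**Theorem 1.** *The following are equivalent.*

- *(a) $P$ is tame.*
- *(b) For every code, $i_n/n$ converges $P$-almost surely and in $L_1(P)$.*
- *(c) Every binary code has an entropy rate.*
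- *(d) $w(P)=0$.*

*More precisely, for every alphabet $A$,*
$$\max_{f:\Omega\to A}\big(\overline H(P,f)-\underline H(P,f)\big)=w(P)\log|A|. \tag{1}$$
*If $P$ is an ergodic finite-alphabet source, it suffices to require (c) for finitary codes.*

Let $d_n$ be the Hamming distance on $A^n$ divided by $n$. For probability measures $\mu,\nu$ on $A^{\mathbb N}$, let $\bar d_n(\mu,\nu)$ be the least expected value of $d_n$ under a coupling of $\mu^{(n)}$ and $\nu^{(n)}$. The *Ornstein distance* is the pseudometric $\bar d=\limsup_n\bar d_n$. We say that $P$ *simulates* $\mu$ if $\bar d(P^f,\mu)=0$ for some code $f$.

**Theorem 2.** *Let $P$ be wild and let $\nu$ be any stationary probability measure on $A^{\mathbb N}$.*

- *(a) There is a code $f$ with $\bar d(P^f,\nu)=0$.*
- *(b) If $\nu$ is i.i.d., there are a code $f$ and a process $(Y_t)$ with law $\nu$, defined on an extension of $(\Omega,P)$, such that $\{t:f(T^t\omega)\ne Y_t\}$ almost surely has density zero.*
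- *(c) If $T$ is invertible, the codes in (a) and (b) can be chosen lossless.*
- *(d) If $P$ is a finite-alphabet source and $\varepsilon>0$, there is a finitary code $f$ with $\bar d(P^f,\nu)\le\varepsilon$.*

The class of targets in (a) cannot be enlarged in any essential way.

**Proposition 1.** *A probability measure $\mu$ on $A^{\mathbb N}$ is simulated by every wild system $(\Omega,\mathcal B,P,T)$ if and only if $\bar d(\mu,\nu)=0$ for some stationary $\nu$.*

Define $h(P)=\sup_f\underline H(P,f)$, where $f$ ranges over the codes into all finite alphabets. For stationary $P$ this is the Kolmogorov–Sinai entropy.

**Corollary 1.**

- *(a) If $P$ is not tame, then $h(P)=\infty$. If $P$ is a tame finite-alphabet source, then $h(P)$ is the entropy rate of the source.*
- *(b) Let $P$ be ergodic and let $p$ be a probability vector on $A$. Then $P$ simulates the i.i.d. measure $p^{\mathbb N}$ if and only if $H(p)\le h(P)$.*
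- *(c) Let $T$ be invertible, and let $P$ be nonatomic and equivalent to $P\circ T^{-1}$. Then $P$ is equivalent to a stationary probability measure if and only if every binary code has an entropy rate.*

Finally, let $P_\omega$ be the regular conditional probabilities of $P$ given $\mathcal I$. For AMS measures these are the ergodic components of [16]. The error in Jacobs' formula at time $n$ is
$$\Delta_n(P,f)=H_n(P,f)-\int H_n(P_\omega,f)\,dP(\omega),$$
which is the mutual information between $f^{(n)}$ and $\mathcal I$. Let $\Omega_c$ be what remains of $\Omega_w$ after the at most countably many atoms of $(\Omega,\mathcal I,P)$ have been removed.

**Theorem 3.** *For every alphabet $A$,*
$$\max_{f:\Omega\to A}\ \limsup_{n\to\infty}\frac{\Delta_n(P,f)}n=P(\Omega_c)\log|A|.$$

All three theorems use the following lemma. We write $\|\alpha-\beta\|=\sup_B|\alpha(B)-\beta(B)|$.

**Lemma 2.** *Let $P$ be wild, $\nu$ a stationary probability measure on $A^{\mathbb N}$, and $Z$ a random variable on $\Omega$ with finitely many values. For all $n\ge1$ and $\delta\in(0,1]$ there is a code $f:\Omega\to A$ with*
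$$\big\|\operatorname{law}(Z,f^{(n)})-\operatorname{law}(Z)\otimes\nu^{(n)}\big\|\le\delta .$$
*For a finite-alphabet source, $f$ can be chosen with a finite window.*

## 3 Preliminaries

### 3.1 Entropy estimates

Let $\varphi(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)+\delta\log|A|$. If $X,Y$ are random words in $A^n$ with $\mathbb E\,d_n(X,Y)\le\delta\le\frac12$, then Fano's inequality gives
$$H(X|Y)\le n\varphi(\delta),\qquad |H(X)-H(Y)|\le n\varphi(\delta). \tag{2}$$
Counting words shows that $P(i_n>n\log|A|+s)\le e^{-s}$. Hence the sequence $i_n/n$ is always uniformly integrable.

**Lemma 3.** *Let $P=\sum_{j\ge1}q_jP^j$ be a finite or countable mixture with positive weights. Fix a code $f$, and let $i_n^j$ be defined as $i_n$ with $P^j$ in place of $P$. Then $(i_n-i^j_n)/n\to0$ holds $P^j$-almost surely, and*
$$H_n(P,f)=\sum_jq_jH_n(P^j,f)+o(n). \tag{3}$$

*Proof.* Since $P\ge q_jP^j$, we have $i_n\le i^j_n-\log q_j$. Summing over words gives $P^j(i^j_n-i_n>2\log n)\le n^{-2}$. The Borel–Cantelli lemma yields the first claim.

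The error term in (3) is the mutual information between $f^{(n)}$ and the index $j$. For every $M$ it is at most $\log(M+1)+n\log|A|\sum_{j>M}q_j$. ∎

### 3.2 Known theorems

We use the following results. In each of them $f$ is a code.

- **Gray–Kieffer** [4], see also [3, ch. 3]. If $P$ is AMS, then $i_n/n$ converges almost surely and in $L_1(P)$, and $H(P,f)=H(\bar P,f)$.
- **Schönhuth** [16, th. 1 and sec. 6]. If $P$ is AMS, then almost every $P_\omega$ is AMS, and its stationary mean is the ergodic component $\bar P_\omega$ of $\bar P$.
- **Jacobs** [7]. If $m$ is stationary with ergodic components $m_\omega$, then $H(m,f)=\int H(m_\omega,f)\,dm(\omega)$.
- **Sinai** [18]. If $m$ is stationary and ergodic and $0<H(p)\le h(m)$, then $m^f=p^{\mathbb N}$ for some $f$. Invertibility of $T$ is not required (cf. [14]).
- **Marton** [13]. For every $\mu$ we have $\bar d_n(\mu,p^{\mathbb N})^2\le D(\mu^{(n)}\|p^{n})/n$, where $D$ is relative entropy.

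The last two are needed only for corollary 1(b).

### 3.3 Null measures

The following criterion is a rephrasing of standard facts about AMS measures [4].

**Lemma 4.** *The following are equivalent.*

- *(i) $P$ is null.*
- *(ii) There is no $E\in\mathcal I$ with $P(E)>0$ for which $P(\cdot\,|E)$ is AMS.*
- *(iii) For every stationary probability measure $m$ there is $E\in\mathcal I$ with $P(E)=1$ and $m(E)=0$.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails for $m$. The Lebesgue decomposition on $\mathcal I$ gives $E\in\mathcal I$ with $P(E)>0$ such that $P(\cdot\,|E)\ll m$ on $\mathcal I$. For any $B\in\mathcal B$, the set where the time averages of $1_B$ converge is invariant. By Birkhoff's theorem it has $m$-measure one, and so it has $P(\cdot\,|E)$-measure one. By dominated convergence $P(\cdot\,|E)$ is AMS. Thus (ii) implies (iii).

Finally, let $P(\cdot\,|B)$ be AMS with stationary mean $m$. Every $E\in\mathcal I$ with $P(E)=1$ satisfies $m(E)=P(E|B)=1$. Thus (iii) implies (i). ∎

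*Proof of lemma 1.* Consider the invariant events $E$ for which $P_n(B\cap E)$ converges for every $B$. This class is closed under taking invariant subsets. It is also closed under countable disjoint unions, by dominated convergence, since $P_n(B\cap E)\le P(E)$. Hence it has a member $\Omega_a$ of maximal probability. By lemma 4, $P$ conditioned on the complement of $\Omega_a$ is null.

Let $D$ be the countable set of points of positive $Q$-measure. Since $TD\subset D$, the event $\bigcup_tT^{-t}D$ is invariant. Put $\Omega_d=\bigcup_tT^{-t}D\setminus\Omega_a$ and $\Omega_w=\Omega\setminus(\Omega_a\cup\Omega_d)$. These events have the required properties.

The three properties are mutually exclusive and are preserved by conditioning on invariant events. This gives uniqueness. ∎

## 4 Proof of Lemma 2

For an aperiodic stationary measure, the statement of lemma 2 is a familiar consequence of Rokhlin's lemma. Here we choose the code at random and use a second moment estimate, in the manner of Abért and Weiss [1].

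We need two properties of the orbits. First, the points $T^t\omega$, $t\ge0$, are almost surely distinct. Otherwise we could condition on an event $\{T^s\omega=T^t\omega\}$ with $s<t$. All time averages converge on this event, so the conditional measure would be AMS. Second, for $P\otimes P$-almost every $(\omega,\omega')$ the two forward orbits are disjoint. This follows from Fubini's theorem, because no $P\circ T^{-t}$ charges a point.

Fix an integer $R\ge4n/\delta$. Let $(\pi_r)$ be a refining sequence of finite measurable partitions that separates points. For a finite-alphabet source take partitions into cylinder sets. Fix $r$ for the moment, and write $c(x)$ for the cell of $\pi_r$ containing $x$.

Give every cell $c$ two labels: a uniform random number $U_c\in[0,1]$ and a random sequence $W^c$ with law $\nu$. All labels are independent. Let $\rho(x)$ be the least $s\in\{0,\dots,R\}$ that minimizes $U_{c(T^sx)}$, and set
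$$f(x)=W^{\,c(T^{\rho(x)}x)}_{R-\rho(x)} .$$
For every value of the labels this is a code. For a finite-alphabet source it has a finite window.

Suppose that the cells $c(T^t\omega)$, $0\le t<n+R$, are distinct. Then the law $\lambda$ of $f^{(n)}(\omega)$ with respect to the labels depends neither on $\omega$ nor on $r$. Let $\tau$ be the time in $[0,n+R)$ whose cell has the least label $U$. It is uniformly distributed. If $n-1\le\tau\le R$, then $\rho(T^t\omega)=\tau-t$ for all $t<n$, and therefore
$$f^{(n)}(\omega)=\big(W^{c}_{R-\tau},\dots,W^{c}_{R-\tau+n-1}\big),\qquad c=c(T^\tau\omega).$$
Given the labels $U$, this word has law $\nu^{(n)}$ by stationarity. Hence
$$\|\lambda-\nu^{(n)}\|\le\frac{2n-2}{n+R}\le\frac\delta2 .$$

For a value $z$ of $Z$ and a word $a\in A^n$, consider $\Pi_r=P(Z=z,\ f^{(n)}=a)$ as a function of the labels. For almost every pair $(\omega,\omega')$ and all large $r$, the $2(n+R)$ cells met by the two orbit segments are distinct. The words $f^{(n)}(\omega)$ and $f^{(n)}(\omega')$ are then independent with law $\lambda$. Fubini's theorem and dominated convergence give, as $r\to\infty$,
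$$\mathbb E\,\Pi_r\to P(Z=z)\lambda(a),\qquad \mathbb E\,\Pi_r^2\to\big(P(Z=z)\lambda(a)\big)^2 .$$
So $\Pi_r\to P(Z=z)\lambda(a)$ in probability. There are only finitely many pairs $(z,a)$. For large $r$, some value of the labels therefore brings the law of $(Z,f^{(n)})$ within $\delta/2$ of $\operatorname{law}(Z)\otimes\lambda$. ∎

## 5 Preliminaries II

### 5.1 Rarely visited sets

For $C\in\mathcal B$ put
$$\theta_n(C)=\sup_{x\in\Omega}\frac1n\#\{0\le t<n:T^tx\in C\},\qquad\theta(C)=\limsup_{n\to\infty}\theta_n(C).$$
The set function $\theta$ is monotone and finitely subadditive.

Part (a) of the next lemma is a form of the classical description of systems without a finite invariant measure [5, 12]. We give a proof by a minimax argument, as in Rainwater's lemma [15], because it also yields part (b).

**Lemma 5.** *Let $P$ be null.*

- *(a) There are events $C_1\subset C_2\subset\cdots$ with $Q(C_k)\to1$ and $\theta(C_k)=0$.*
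- *(b) If $P$ is a finite-alphabet source and $\varepsilon>0$, there are clopen sets $C_1\subset C_2\subset\cdots$ with $Q(C_k)\to1$ and $\theta(C_k)\le\varepsilon$.*

*Proof.* Assume first that $\Omega$ is a zero-dimensional compact metric space and that $T$ is continuous. The stationary probability measures form a nonempty, convex, weakly compact set $\mathcal M$. Weak limits of empirical measures along increasingly long orbit segments lie in $\mathcal M$. Hence $\theta(K)\le\max_{m\in\mathcal M}m(K)$ for every clopen $K$.

For locally constant $g:\Omega\to[0,1]$ and $m\in\mathcal M$ let
$$\Lambda(g,m)=\int(1-g)\,dQ+\int g\,dm .$$
By lemma 4, $Q$ is singular to every $m\in\mathcal M$. Approximating a separating event by clopen sets in $(Q+m)$-measure gives $\inf_g\Lambda(g,m)=0$.

The function $\Lambda$ is affine and continuous in each variable, both domains are convex, and $\mathcal M$ is compact. The minimax theorem [19] therefore gives
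$$\inf_g\max_m\Lambda(g,m)=\max_m\inf_g\Lambda(g,m)=0 .$$
The clopen set $K=\{g>\frac12\}$ satisfies $Q(\Omega\setminus K)+m(K)\le2\Lambda(g,m)$. For any $\varepsilon>0$ we thus find clopen sets $K_j$, $j\ge1$, with
$$Q(\Omega\setminus K_j)\le\varepsilon2^{-j},\qquad\theta(K_j)\le\varepsilon2^{-j}.$$
The sets $\bigcap_{j\ge k}K_j$ satisfy (a), and the sets $\bigcup_{j\le k}K_j$ satisfy (b).

For (a) in general, choose a map $\iota:\Omega\to\{0,1\}^{\mathbb N}$ that generates $\mathcal B$. The map $\Phi(\omega)=(\iota(T^t\omega))_{t\ge0}$ intertwines $T$ with the shift on the compact space $(\{0,1\}^{\mathbb N})^{\mathbb N}$. Every event in $\mathcal B$ is a preimage under $\Phi$. So if $P\circ\Phi^{-1}$ conditioned on an event $B$ were AMS, then $P(\cdot\,|\Phi^{-1}B)$ would be AMS. Hence $P\circ\Phi^{-1}$ is null, and we can pull back the sets obtained for it. ∎

### 5.2 Splicing of codes

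Let $P$ be null. We treat two cases at once. In the *measurable case*, $\varepsilon=0$ and the $C_k$ come from lemma 5(a). In the *finitary case*, $\varepsilon>0$ and they come from lemma 5(b).

Passing to a subsequence, and choosing $C_1,n_1,C_2,n_2,\dots$ in this order, we obtain integers $2\le n_1<n_2<\cdots$ with
$$\theta_n(C_k)\le\varepsilon+\frac1k\quad\text{for all }n\ge n_k, \tag{4}$$
$$P\big(T^t\omega\in C_{k+1}\text{ for all }t<n_k\big)\ge1-\frac1k . \tag{5}$$

Let $\kappa(x)=\min\{k:x\in C_k\}$, with $\min\emptyset=\infty$. Since $Q(\kappa<\infty)=1$, almost surely $\kappa(T^t\omega)$ is finite for all $t$. The function $\kappa$ serves as a coarse clock that can be read from the current state.

Given codes $f_1,f_2,\dots$ into $A$, their *splice* is the code $f(x)=f_{\kappa(x)}(x)$. Where $\kappa=\infty$ it takes a fixed letter. By (4) and (5),
$$\int d_{n_k}\big(f^{(n_k)},f_{k+1}^{(n_k)}\big)\,dP\le\varepsilon+\frac2k . \tag{6}$$
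In the finitary case the sets $\{\kappa=k\}$ are clopen, so a splice of finite-window codes is finitary.

## 6 Proof of Theorem 1

By lemma 1, (d) implies (a). Taking expectations shows that (b) implies (c).

To see that (a) implies (b), write a discrete measure as a countable mixture of measures each concentrated on a single set $T^{-t}\{z\}$. Under such a measure the whole output takes only finitely many values, so $i_n$ is almost surely bounded. The Gray–Kieffer theorem and lemma 3 now give almost sure convergence for every tame $P$. Uniform integrability gives convergence in $L_1(P)$. We note that all entropy rates of a discrete measure are zero.

It remains to prove (1), which shows that (c) implies (d), and the statement on finitary codes. If $w(P)=0$, then (1) has just been proved. Otherwise put $P^w=P(\cdot\,|\Omega_w)$. The tame part of $P$ has an entropy rate, so (3) gives
$$\overline H(P,f)-\underline H(P,f)=w(P)\big(\overline H(P^w,f)-\underline H(P^w,f)\big).$$
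We may therefore assume that $P$ is wild. The upper bound in (1) is then obvious.

For even $k\ge 2$, use lemma 2 to choose $f_{k+1}$ such that the law of $f_{k+1}^{(n_k)}$ is within $1/k$ of the uniform law on $A^{n_k}$. Let all other $f_j$ be constant, and let $f$ be the splice. By (6), $f^{(n_k)}$ can be coupled within expected distance $\varepsilon+3/k$ to a uniform word when $k$ is even, and to a constant word when $k$ is odd. For $\varepsilon<\frac12$, (2) yields
$$\underline H(P,f)\le\varphi(\varepsilon),\qquad\overline H(P,f)\ge\log|A|-\varphi(\varepsilon).$$
In the measurable case $\varphi(\varepsilon)=0$, which proves (1).

Finally, an ergodic source that is not tame is wild, by lemma 1. If its alphabet is finite, the finitary case with small $\varepsilon$ gives a finitary binary code without an entropy rate. ∎

## 7 Proof of Theorem 2

### 7.1 Sketch of the Proof Strategy

Lemma 2 provides codes $f_j$ that imitate $\nu$ up to time $n_j$. Their splice imitates $\nu$ at the times $n_k$. Between $n_k$ and $n_{k+1}$, however, the clock $\kappa$ may alternate rapidly between $k+1$ and $k+2$. The splice then interleaves two different samples of $\nu$. This is harmless for i.i.d. targets but not in general.

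We therefore select a sparse random set of levels, and round the clock up to the next selected level. With high probability $k+1$ and $k+2$ are rounded to the same level, so that the output comes from a single sample. The random selection must itself be read from the source in a time-invariant way. Lemma 2 provides this too, because a random constant sequence is stationary.

### 7.2 Step 1: Independent layers

Fix $C_k$ and $n_k$ as in subsection 5.2. For $j\ge1$ let $\lambda_j$ be the law of $(Y_t,\beta)_{t\ge0}$, where $Y$ has law $\nu$ and $\beta$ is an independent bit that equals $1$ with probability $1/j$. This is a stationary measure on $(A\times\{0,1\})^{\mathbb N}$.

We choose codes $u_j=(f_j,b_j):\Omega\to A\times\{0,1\}$ recursively. Let $Z_j$ be the tuple consisting of the words $(1_{C_i})^{(n_i)}$ for $i\le j$ and the words $u_i^{(n_i)}$ for $i<j$. By lemma 2 there is $u_j$ with
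$$\big\|\operatorname{law}(Z_j,u_j^{(n_j)})-\operatorname{law}(Z_j)\otimes\lambda_j^{(n_j)}\big\|\le2^{-j}.$$
In the finitary case we take $u_j$ with a finite window.

Extend the probability space by independent uniform variables $V_1,V_2,\dots$, independent of $\omega$. For each value of $Z_j$, use $V_j$ to couple the conditional law of $u_j^{(n_j)}$ maximally with $\lambda_j^{(n_j)}$. This produces a word $Y^j\in A^{n_j}$ and a bit $\beta_j$, as functions of $(Z_j,u_j^{(n_j)},V_j)$, with the following properties:

- $Y^j$ has law $\nu^{(n_j)}$, and $\beta_j=1$ with probability $1/j$;
- $Y^j$, $\beta_j$ and $Z_j$ are independent;
- the event $\Gamma_j=\{u_j(T^t\omega)=(Y^j_t,\beta_j)\text{ for all }t<n_j\}$ has probability at least $1-2^{-j}$.

The $\sigma$-algebras $\mathcal G_j=\sigma(Z_j,V_1,\dots,V_{j-1})$ increase. Since $(Y^j,\beta_j,Z_j)$ is a function of $(\omega,V_j)$, the pair $(Y^j,\beta_j)$ is independent of $\mathcal G_j$. It is also $\mathcal G_{j+1}$-measurable. Consequently $Y^1,\beta_1,Y^2,\beta_2,\dots$ are independent. By the Borel–Cantelli lemmas, almost surely $\Gamma_j$ holds for all large $j$, and $\beta_j=1$ for infinitely many $j$.

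### 7.3 Step 2: Parts (a) and (d)

Define
$$\ell(x)=\min\{j\ge\kappa(x):b_j(x)=1\},\qquad f(x)=f_{\ell(x)}(x),$$
with a fixed letter where $\ell=\infty$. The code $f$ does not involve the auxiliary variables $V_j$.

Let $n_k\le n<n_{k+1}$, and put $L=\min\{j>k:\beta_j=1\}$. This index is almost surely finite and is independent of the words $Y^j$. Hence $(Y^L_t)_{t<n}$ has law $\nu^{(n)}$.

Consider the event on which

- $\Gamma_j$ holds for all $j>k$,
- $\beta_{k+1}=0$, and
- $T^t\omega\in C_{k+2}$ for all $t<n$.

By (5), its complement has probability at most $2^{-k}+2/(k+1)\le3/k$.

On this event, let $t<n$ satisfy $T^t\omega\notin C_k$. Then $\kappa(T^t\omega)\in\{k+1,k+2\}$. Moreover $b_j(T^t\omega)=\beta_j$ for all $j>k$, and $L\ge k+2$. Therefore $\ell(T^t\omega)=L$ and $f(T^t\omega)=Y^L_t$. By (4), the remaining times form a fraction at most $\varepsilon+1/k$. We conclude that
$$\bar d_n(P^f,\nu)\le\varepsilon+\frac4k\qquad\text{for }n_k\le n<n_{k+1}.$$

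In the measurable case this proves (a). In the finitary case, the set $\{\ell<\infty\}$ is open and $f$ is locally constant on it. By the last sentence of step 1, this set almost surely contains every $T^t\omega$. So $f$ is finitary, which proves (d).

### 7.4 Step 3: Parts (b) and (c)

Let $\nu=p^{\mathbb N}$, take the measurable case, and now let $f$ be the plain splice of the $f_j$. Put
$$J(t)=\min\{j:t<n_j,\ T^t\omega\in C_j\},\qquad Y_t=Y_t^{J(t)} .$$
Each $J(t)$ is almost surely finite, and the events $\{J(t)=i\}$ with $i\le j$ are determined by $Z_j$.

We check that $Y$ has law $\nu$. Fix $a\in A^n$ and define, for $j\geq 0$,
$$M_j=\prod_{t<n:\,J(t)\le j}1_{\{Y_t=a_t\}}\prod_{t<n:\,J(t)>j}p(a_t).$$
The set $\{t<n:J(t)=j\}$ and all factors belonging to other times are $\mathcal G_j$-measurable. The letters of $Y^j$ are i.i.d. with law $p$ and independent of $\mathcal G_j$. Hence $\mathbb E(M_j|\mathcal G_j)=M_{j-1}$, and so $\mathbb EM_j=M_0=\prod_{t<n}p(a_t)$ for all $j$. Letting $j\to\infty$ shows that this product is the probability of $(Y_t)_{t<n}=a$.

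Now let $n_k\le n<n_{k+1}$, where $k$ is so large that $\Gamma_j$ holds for all $j>k$. If $t<n$ and $T^t\omega\notin C_k$, then $J(t)=\kappa(T^t\omega)>k$, and so $f(T^t\omega)=Y_t$. By (4) there are at most $n/k$ disagreements before time $n$. This proves (b).

Part (c) follows from (a), (b) and the next lemma, whose proof is given in appendix A. ∎

**Lemma 6.** *Let $T$ be invertible and $P$ null. For every code $f:\Omega\to A$ there is a lossless code $g:\Omega\to A$ such that $d_n(f^{(n)},g^{(n)})\to0$ almost surely.*

## 8 Proofs of Corollary 1 and Theorem 3

### 8.1 Corollary 1

(a) Suppose $w(P)>0$. Apply theorem 2(a) to $P(\cdot\,|\Omega_w)$ and the uniform i.i.d. measure on $A^{\mathbb N}$. By (2) and (3), $h(P)\ge w(P)\log|A|$ for every $A$.

If $P$ is tame, with AMS part $P^a$ of weight $q$, then $H(P,f)=qH(\bar P^a,f)$ for all $f$; for $q=0$ all rates vanish. For a finite-alphabet source, the Kolmogorov–Sinai generator theorem shows that the zeroth coordinate maximizes this quantity.

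(b) Necessity follows from (2). For sufficiency we may assume $H(p)>0$, since otherwise a constant code works. Then $P$ is not discrete, so by lemma 1 it is wild or AMS. The wild case is theorem 2(a).

In the AMS case, $\bar P$ is ergodic and $h(\bar P)=h(P)$. Sinai's theorem gives a code $f$, with values in the support of $p$, such that $\bar P^f=p^{\mathbb N}$. By the Gray–Kieffer theorem,
$$\frac1nD\big((P^f)^{(n)}\,\|\,p^n\big)=-\frac1nH_n(P,f)-\int\log p(f)\,dP_n\longrightarrow-H(p)+H(p)=0 .$$
Marton's inequality gives $\bar d(P^f,p^{\mathbb N})=0$.

(c) No $P\circ T^{-t}$ charges a point. So by theorem 1, every binary code has an entropy rate if and only if $P$ is AMS. If $P$ is equivalent to a stationary probability measure, it is AMS by Birkhoff's theorem.

Conversely, let $P$ be AMS. Then $\bar P\ll P$, because $P_n\ll P$ for all $n$. If $\bar P(B)=0$, the invariant event $\bigcup_{t\in\mathbb Z}T^tB$ has $\bar P$-measure zero and hence $P$-measure zero. Thus $P\ll\bar P$. ∎

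### 8.2 Theorem 3

Up to a null set, $\Omega_d$ is a countable union of sets $\bigcup_{s,t\ge0}T^{-s}\{T^tz\}$. Each of these is invariant and has no nonempty proper invariant subset. Hence $\Omega$ splits, up to a null set, into $\Omega_a$, $\Omega_c$ and countably many invariant events on which $P$ is ergodic.

Let $P=\sum_jq_jP^j$ be the corresponding mixture. Conditional entropy given $\mathcal I$ is additive over invariant partitions. Together with (3), this gives
$$\Delta_n(P,f)=\sum_jq_j\Delta_n(P^j,f)+o(n).$$
The ergodic terms vanish. For an AMS measure $P$, the theorems of Gray–Kieffer, Schönhuth and Jacobs give
$$\frac1n\int H_n(P_\omega,f)\,dP\longrightarrow\int H(\bar P_\omega,f)\,dP=\int H(\bar P_\omega,f)\,d\bar P=H(\bar P,f)=H(P,f).$$
Here we used that $P=\bar P$ on $\mathcal I$. So the term belonging to $\Omega_a$ is $o(n)$.

Since always $\Delta_n\le n\log|A|$, the upper bound follows. To show that it is attained, we may assume $P(\Omega_c)=1$. Then $P$ is wild and $(\Omega,\mathcal I,P)$ is nonatomic. Choose $\mathcal I$-measurable variables $\xi_0,\xi_1,\dots$ that are independent and uniform on $A$. They satisfy $\xi_i\circ T=\xi_i$.

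Take $C_k$ and $n_k$ from the measurable case. Apply lemma 2 to the stationary process that cycles through $\{0,\dots,n_k-1\}$ from a uniform starting point. We obtain a code $g_k$ such that, with probability at least $1-1/k$,
$$g_k(T^t\omega)\equiv g_k(\omega)+t\pmod{n_k}\qquad\text{for all }t<n_k .$$
Put $f_{k+1}(x)=\xi_{g_k(x)}(x)$, let $f_1$ be constant, and let $f$ be the splice.

For $n=n_k$, write $\Xi=(\xi_0,\dots,\xi_{n-1})$, and let $\Xi'$ be its cyclic rotation by $g_k(\omega)$. By (6), $\mathbb E\,d_n(f^{(n)},\Xi')\le3/k$. The word $\Xi$ is $\mathcal I$-measurable and is determined by $\Xi'$ and $g_k$. For $k\ge6$, (2) therefore gives
$$\Delta_n(P,f)\ge H(\Xi)-H(\Xi\,|f^{(n)})\ge n\log|A|-\log n-n\varphi(3/k).$$
Letting $k\to\infty$ completes the proof. ∎

## 9 Discussion

Apart from discrete sources, which produce no entropy, the ergodic theorem and the SMB theorem have the same domain of validity when each is required for all finite-valued measurements. On wild sources, entropy imposes no constraint on time-invariant coding. By theorem 2(c), a two-sided wild source has lossless codings of every finite entropy rate, including zero. This does not conflict with the converse theorems for block codes, since the first $n$ output letters may depend on the source far beyond time $n$.

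One example shows that several restrictions in our statements are needed. Let $(X_t)_{t\ge0}$ be independent bits with
$$P(X_t=1)=\tfrac12+(t+9)^{-1/3}.$$
This source is ergodic by Kolmogorov's zero-one law. If it were AMS, its stationary mean would be fair coin tossing. But the invariant event
$$\Big\{n^{-2/3}\sum_{t<n}\big(X_t-\tfrac12\big)\to\tfrac32\Big\}$$
has probability one under $P$ and probability zero under fair coin tossing. No shift of $P$ charges a point, so $P$ is wild.

1. The source can be coupled with fair coin tossing so that the probability of disagreement at time $t$ tends to zero. By (2), every finite-window code has an entropy rate. So finitary codes cannot be replaced by finite-window codes in theorem 1.
2. Let $\nu$ be the even mixture of $0101\ldots$ and $1010\ldots$. The event that the output agrees with $0101\ldots$ outside a set of density zero is a tail event, and cannot have probability $\frac12$. So theorem 2(b) does not extend to all stationary ergodic targets.
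3. Let $\nu$ be the even mixture of $000\ldots$ and $111\ldots$. A finitary code simulating $\nu$ would have to equal $0$ on one cylinder set and $1$ on another. Both are visited with positive frequency, which contradicts $\bar d(P^f,\nu)=0$. So $\varepsilon$ cannot be taken to be zero in theorem 2(d).

We have not determined which stationary targets admit the almost sure simulation of theorem 2(b). Our codes also make errors, so they do not settle the question of Kosloff and Soo [10] whether a conservative nonsingular Bernoulli shift can have an exact i.i.d. factor whose entropy exceeds that of its limiting marginal.

## Appendix A: Proof of Lemma 6

The idea of storing a separating family of events on far translates of large sets is that of Krengel's generator theorem [11, 8]. We arrange in addition that the storage is visited with density zero.

Take $C_j$ from lemma 5(a) and put $K_j=\bigcup_{|s|\le j}T^sC_j$. Since $T$ is invertible, $\theta_n(T^sC)=\theta_n(C)$ for every event $C$. Hence $\theta(K_j)=0$. The $K_j$ increase to an invariant event of $P$-measure one. This event also has measure one under
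$$\tilde Q=\frac13\sum_{s\in\mathbb Z}2^{-|s|}P\circ T^{-s}.$$
Choose $m_j$ such that $\theta_n(K_j)\le2^{-j}$ for all $n\ge m_j$.

We construct disjoint events $D_j$ with $\theta(D_j)=0$. Given $D_1,\dots,D_{j-1}$, let
$$E_j=D_1\cup\dots\cup D_{j-1}\cup\bigcup_{0\le t<m_j}T^tK_j .$$
Then $\frac1n\sum_{s<n}\tilde Q(T^{-s}E_j)\le\theta_n(E_j)\to0$. So there is $s_j\ge0$ with $\tilde Q(T^{-s_j}E_j)\le2^{-j}$. Put $D_j=T^{s_j}K_j\setminus E_j$.

Let $(B_j)$ list a countable family of events that separates points, with each member listed infinitely often. Call two letters of $A$ by the names $0$ and $1$, and define
$$g(x)=\begin{cases}1_{B_j}(T^{-s_j}x),&x\in D_j,\\ f(x),&x\notin\bigcup_jD_j.\end{cases}$$

*The code $g$ is lossless.* Let $G$ be the set of $\omega$ such that $\omega\in K_j$ and $T^{s_j}\omega\notin E_j$ for all large $j$. By the Borel–Cantelli lemma, $\tilde Q(G)=1$. For $\omega\in G$ we have $g(T^{s_j}\omega)=1_{B_j}(\omega)$ for all large $j$. So distinct points of $G$ have distinct outputs. The subset $\bigcap_{s\in\mathbb Z}T^sG$ is invariant and has $P$-measure one.

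*The changes have density zero.* Let $\omega\in K_J$ and $j\ge J$. The orbit of $\omega$ lies in $E_j$ before time $m_j$, and so avoids $D_j$. For $n\ge m_j$ we have $\theta_n(D_j)\le\theta_n(K_j)\le2^{-j}$. Thus, for every $n$, at most $2^{-j}n$ of the times $t<n$ are visits to $D_j$. It follows that
$$d_n\big(f^{(n)}(\omega),g^{(n)}(\omega)\big)\le\sum_{j<J}\theta_n(K_j)+2^{1-J}.$$
Let $n\to\infty$ and then $J\to\infty$. ∎

## Appendix B: Proof of Proposition 1

Sufficiency follows from theorem 2(a) and the triangle inequality. For necessity we construct a wild system whose law changes very slowly.

For a measure $\mu$ on $A^{\mathbb N}$, let $\mu_m$ be the average of its first $m$ shifts. Let $\nu$ be a weak limit point of $(\mu_m)$; it is stationary. For each $n$ choose $m(n)\ge n$ with $\bar d_n(\mu_{m(n)},\nu)\le1/n$. Choose a nondecreasing integer-valued function $F$ with $F(t)\ge t+m(n)$ whenever $t=\lfloor\sqrt n\rfloor$. Put $N_1=1$ and $N_{k+1}=2^kF(N_k)$.

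Let $\Omega$ be the space of sequences $(x_k)_{k\ge1}$ in $\mathbb N$, and let $(Tx)_k=\max(x_k-1,0)$. Under $P$ let the coordinates be independent. The coordinate $x_k$ is $0$ with probability $1-1/k$, and is otherwise uniform on $\{1,\dots,N_k\}$.

*The measure $P$ is wild.* Every orbit tends coordinatewise to the zero sequence, so the point mass there is the only stationary probability measure. The invariant event that $x$ is unbounded has probability one, by the second Borel–Cantelli lemma. By lemma 4, $P$ is null. For fixed $t$ and large $k$, every value of $(T^tx)_k$ has probability at most $1-1/(2k)$. Hence $P\circ T^{-t}$ charges no point.

*Its shifts vary slowly.* Let $N_{k-1}\le t<N_k$ and $t\le s\le F(t)$. Compare the product measures $P\circ T^{-t}$ and $P\circ T^{-s}$ coordinate by coordinate:

- the coordinates $i<k$ vanish under both;
- the two laws of coordinate $k$ differ by at most $1/k$;
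- for $i>k$ they differ by at most $(s-t)/N_i\le2^{1-i}$.

Therefore
$$\eta_t:=\max_{t\le s\le F(t)}\|P\circ T^{-t}-P\circ T^{-s}\|\le\frac1k+2^{1-k},$$
and so $\eta_t\to0$.

Now suppose that $\rho=P^f$ satisfies $\bar d(\rho,\mu)=0$. Fix $n$, and put $t=\lfloor\sqrt n\rfloor$ and $m=m(n)$. The laws of the coordinates from time $t$ onward under $\rho$ and under $\rho_m$ differ by at most $\eta_t$. Hence
$$\bar d_n(\rho,\rho_m)\le\frac tn+\eta_t .$$
Next take an optimal coupling of $\rho^{(m+n)}$ and $\mu^{(m+n)}$. Read both words in a window of length $n$ whose starting point is uniform on $[0,m)$. This gives
$$\bar d_n(\rho_m,\mu_m)\le\frac{m+n}m\,\bar d_{m+n}(\rho,\mu)\le2\,\bar d_{m+n}(\rho,\mu).$$
Altogether,
$$\bar d_n(\mu,\nu)\le\bar d_n(\mu,\rho)+\frac tn+\eta_t+2\,\bar d_{m+n}(\rho,\mu)+\frac1n\longrightarrow0 .\qquad∎$$
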